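# SURROGATE GAPS AND THE LIMITS OF STATE REDUCTION

Claude

*Autonomous unpublished manuscript*

This paper determines how far a 0-1 program with a fixed number of nonnegative resource constraints can be solved through smaller subproblems. For dynamic-programming subproblems whose state does not depend on the order of the items, the worst-case number of states needed to resolve a given duality gap at capacity $W$ is $\Theta(W^{\rho-1})$, where $\rho$ is the least rank of a surrogate system that resolves it. For subproblems with nonnegative constraints of unlimited size, the number of constraints needed equals the least number of surrogate constraints. The lower bounds are unconditional for methods that see the solution set only through polynomially many subproblems. They also hold as NP-hardness results for specially constructed problems.

LET $X$ BE a family of subsets of $n$ items, identified with vectors in $\{0,1\}^n$. We study the program

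$$P:\quad \text{Find } x\in X \text{ with } Gx\le We,$$

where $G$ is a nonnegative integer $m\times n$ matrix, $e=(1,\dots,1)$, and the positive integer $W$ is the capacity. An objective counts as one of the $m$ rows, namely a cost that must not exceed a target. The number $m$ is fixed throughout. A recursion with one state variable for each of the other rows has about $W^{m-1}$ states.

EVERETT<sup>[9]</sup> removes the state variables by moving the constraints into the objective, which may leave a duality gap. GREENBERG AND PIERSKALLA<sup>[15]</sup> proposed a compromise: divide the constraints into groups and replace each group by one nonnegative combination. GLOVER<sup>[11]</sup> allowed the groups to overlap. More of these surrogate constraints give a smaller gap and a harder subproblem. Greenberg and Pierskalla described this trade only heuristically. They also noted that nonlinear surrogates remove every gap, at a computational cost they did not quantify.

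There are many other reductions, including GOMORY's<sup>[14]</sup> group relaxation, BRADLEY's<sup>[3]</sup> aggregation of equations, and the state-space relaxation of CHRISTOFIDES, MINGOZZI, AND TOTH.<sup>[6]</sup> Each can be used repeatedly within an enumeration. One might hope that some such scheme resolves cheaply a gap that is expensive for surrogate constraints. We prove that, for two broad classes of subproblems, this hope fails in the worst case for every gap.

We describe a gap by its *outcome set*, a nonempty compact set $Y\subset\mathbb R^m_+$ with no point $y\le e$. Any infeasible system $g(x)\le b$ with compact range gives such a set after its rows are translated and scaled. A nonnegative matrix $\Lambda$ with $m$ columns *resolves* $Y$ if no $y\in Y$ satisfies

$$\Lambda y\le \Lambda e .$$

Let $\sigma(Y)$ be the least number of rows of a resolving matrix, and $\rho(Y)$ the least rank. Thus $1\le\rho\le\sigma\le m$. A Lagrangian bound uses one row. Level $k$ of the Greenberg–Pierskalla hierarchy uses $k+1$ rows, one of them the objective. Our results, in the worst-case sense made precise below, are as follows.

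- Order-independent dynamic programs need $\Theta(W^{\rho(Y)-1})$ states to resolve $Y$, however the state is defined (Theorem 1).
- In the same model, meeting all constraints within a factor $\alpha$, where $1\le\alpha<m$, takes $\Theta(W^{\lceil m/\lfloor\alpha\rfloor\rceil-1})$ states. The partitions of Greenberg and Pierskalla attain this (Theorem 2).
- Subproblems with $k$ nonnegative budget constraints resolve $Y$ exactly when $k\ge\sigma(Y)$ (Theorem 1′).
- If $\mathrm P\ne\mathrm{NP}$, the inequalities obtained from partitions are the only general restrictions on a finite list of rational approximation thresholds for $1,2,3,\dots$ budgets (Theorem 3).

The closest earlier results are these. Grouping $m$ rows into $k$ loses a factor of at most $\lceil m/k\rceil$; see CHASSEIN AND GOERIGK<sup>[5]</sup> and GOERIGK AND KHOSRAVI.<sup>[13]</sup> BAZGAN ET AL.<sup>[1]</sup> show that the factor $m$ is best possible for minimizers of weighted sums of the rows. BUCHHEIM<sup>[4]</sup> gives exponential lower bounds for robust problems when only linear optimization is available. JANSEN AND ROHWEDDER<sup>[17]</sup> give conditional lower bounds for solving explicit integer programs exactly. LI, NGUYEN, AND WOODRUFF,<sup>[18]</sup> following Ganguly, reduce streaming algorithms to linear sketches, in a model that has deletions and no objective. We know of no earlier result that gives the number of states needed for an arbitrary gap, or that separates the approximability of $k$ and $k+1$ budgets for every $k\ge2$.

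Two ideas come from submodular optimization. VONDRÁK<sup>[23]</sup> turns gap examples into oracle lower bounds, and DOBZINSKI AND VONDRÁK<sup>[7]</sup> turn such bounds into computational hardness by list decoding.

## BASIC THEORY

WE FIRST say what it means to resolve a gap. Norms are maximum norms, and $e_i$ is the $i$th unit vector. Take $\delta>0$ so small that $y-\delta e\not\le e$ for all $y\in Y$. The problem $\mathrm{Gap}(Y,\delta)$ is to distinguish two kinds of instances $(X,G,W)$:

*Yes:* $P$ is feasible.

*No:* for every $x\in X$ there is $y\in Y$ with $Gx\ge W(y-\delta e)$.

A *state space* is a finite commutative monoid $M$, that is, a set with an associative and commutative addition and a zero. It is given by listing all pairwise sums. Assign to each item $j$ a state $\varphi(j)\in M$ and an integer cost $c_j$ of any sign and size. Write $\varphi(x)=\sum_{j\in x}\varphi(j)$. The *table* of $(M,\varphi,c)$ gives, for each state, a cheapest $x\in X$ having that state, or reports that there is none.

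Surrogate inequalities, aggregated equations, congruences, and truncated counters all define such states, and $\varphi$ need not depend linearly on $G$. The costs can absorb Lagrangian terms and can fix variables. Any nonlinear penalty on the final state can be optimized by reading the table.

**THEOREM 1.** *Let $k\ge1$.*

*(i) If $\rho(Y)\le k$, then for some $\delta>0$ one table with $O(W^{k-1})$ states decides every instance of $\mathrm{Gap}(Y,\delta)$.*

*(ii) If $\rho(Y)>k$, then for every $\delta$ there is $\epsilon>0$ with the following properties.*

*(a) There is a family of instances on which $\mathrm{Gap}(Y,\delta)$ is NP-hard, although every table with at most $\epsilon W^k$ states can be computed in polynomial time. In this family $n$ and $W$ are polynomial in the input length, the columns of $G$ are unit vectors, and membership in $X$ is testable in polynomial time.*

*(b) Suppose an algorithm learns about $X$ only through tables with at most $\epsilon W^k$ states, with ties broken by an adversary. If it decides $\mathrm{Gap}(Y,\delta)$ correctly with probability at least $2/3$, then for arbitrarily large $W$ it needs at least $2^{W^{1/4}}$ tables.*

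The exponent of $W$ is therefore always an integer. Between two consecutive powers of $W$, additional states resolve no additional gaps.

*Proof of (i).* Let $\Lambda$ resolve $Y$ and have rank at most $k$. By compactness,

$$\min_{y\in Y}\max_l\,(\Lambda(y-e))_l>0, \tag{1}$$

and this survives small changes in $\Lambda$. Set aside the zero columns, and add a small multiple of the sum of all rows to each row. The entries become positive and the rank does not increase. Factor the result through $\mathbb R^k$, approximate both factors by rational matrices, and clear denominators. We may thus assume that $\Lambda$ is integer.

Choose $\delta$ so that $\delta\|\Lambda e\|$ is less than the left side of (1). Then the system

$$\Lambda Gx\le W\Lambda e,\qquad x\in X, \tag{2}$$

is feasible in a Yes instance and infeasible in a No instance.

The rows of $\Lambda$ generate a pointed cone of dimension $k'\le k$. Choose rows $\lambda^1,\dots,\lambda^{k'-1}$ that span a facet (none if $k'=1$), and a row $\lambda^0$ outside that facet. Every row is a linear combination of these $k'$ rows with a nonnegative coefficient on $\lambda^0$.

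Take $c=\lambda^0G$, and let the state consist of the numbers $\min\{\lambda^lGx,\ W\lambda^le+1\}$ for $1\le l<k'$. There are $O(W^{k-1})$ states. If $x$ satisfies (2), the table entry $z$ for its state has $\lambda^lGz=\lambda^lGx$ for $1\le l<k'$, and $\lambda^0Gz\le\lambda^0Gx$. Hence $z$ also satisfies (2), so it is enough to inspect the table. ∎

For part (ii) we hide a few feasible solutions among many infeasible ones. The feasible solutions come from the code of PARVARESH AND VARDY.<sup>[20]</sup>

Fix an integer $s\ge 8k+12$. Let $W$ be a power of 16, let $h=W^{1/4}$, and let $F$ be the field with $W$ elements. Note that $h^s\ge W^{2k+3}$. The items are the triples $(i,t,v)$ with $1\le i\le m$, $t\in F$, and $v\in F^s$. Such an item has *resource* $i$, and its column in $G$ is $e_i$.

Fix an irreducible polynomial $E$ of degree $h$ over $F$. For a polynomial $\xi$ over $F$ of degree less than $h$, put $\xi_j=\xi^{h^j}\bmod E$, and define the *codeword*

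$$x(\xi)=\{(i,t,(\xi_0(t),\dots,\xi_{s-1}(t))) : 1\le i\le m,\ t\in F\}.$$

There are $W^h$ distinct codewords, and each satisfies $Gx=We$. A set $T$ of items *exposes* a codeword $x$ if $|x\cap T|\ge ms\sqrt W$.

**LEMMA 1.** *A set $T$ of fewer than $h^s$ items exposes fewer than $h^s$ codewords, and these can be listed in time polynomial in $W$.*

This is the interpolation argument of reference 20 and of GURUSWAMI, UMANS, AND VADHAN.<sup>[16]</sup> We use two standard facts about finite fields of characteristic 2. An irreducible polynomial of given degree can be constructed,<sup>[21]</sup> and all roots of a polynomial can be found,<sup>[2]</sup> deterministically in time polynomial in the degree and the logarithm of the field size.

*Proof.* By linear algebra we find a nonzero polynomial $Q$ in $s$ variables, of degree less than $h$ in each, that vanishes at $v$ for every $(i,t,v)\in T$. If $T$ exposes $x(\xi)$, then $Q(\xi_0,\dots,\xi_{s-1})$ has at least $s\sqrt W$ roots in $F$. Its degree is at most $s(h-1)^2$, so it is zero.

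Consequently $\xi$ is a root of $Q(\zeta,\zeta^h,\dots,\zeta^{h^{s-1}})$ in the field of polynomials modulo $E$. This polynomial in $\zeta$ has degree less than $h^s$. It is nonzero, because distinct monomials of $Q$ give distinct powers of $\zeta$. We compute its roots and test each one. ∎

The infeasible solutions are defined by their resource use alone. Let $Z\subset\mathbb R^m_+$ be a finite union of compact rational boxes, with single points allowed. Let $C\ge1$ bound its coordinates. A set $z$ of items is a *decoy* if

$$\|Gz-Wy\|\le W^{3/4}\quad\text{for some } y\in Z .$$

Let $D$ be the family of decoys. The next lemma chooses $Z$.

**LEMMA 2.** *If $\rho(Y)>k$, then $Z$ and $\gamma\in(0,1]$ can be chosen so that:*

*(i) every $y\in Z$ satisfies $y\ge y^0-\frac\delta2e$ for some $y^0\in Y$;*

*(ii) for every subspace $L\subset\mathbb R^m$ of codimension at most $k$, there is $y\in e+L$ such that $Z$ contains the closed ball of radius $\gamma$ about $y$.*

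*Proof.* Let $U$ be the open set of strictly positive $y$ that exceed $y^0-\frac\delta2e$ in every coordinate for some $y^0\in Y$. Since $k<m$, it suffices to treat codimension exactly $k$.

Given $L$, let the rows of $\Lambda$ generate the polyhedral cone $L^\perp\cap\mathbb R^m_+$. The rank of $\Lambda$ is at most $k$, so some $y^0\in Y$ satisfies $\Lambda y^0\le\Lambda e$. By Farkas' lemma there is $w\in L$ with $e+w\ge y^0$. For small $t>0$, the point $e+(1-t)w$ lies in $U$.

Choose a closed rational cube inside $U$ such that this point lies in the open concentric cube of half the radius. The translates $e+L'$ of all nearby subspaces $L'$ also meet that open cube. The subspaces of codimension $k$ form a compact space, so finitely many cubes suffice. Let $Z$ be their union, and let $\gamma\le1$ be at most half their least radius. ∎

The following lemma is the main step. It finds at most $k$ linear conditions inside an arbitrary small table, and shows that the table cannot detect a change of resource use that respects them.

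**LEMMA 3.** *Let $Z$ satisfy Lemma 2(ii). There is $\epsilon>0$ such that the following holds for all large $W$. Given $(M,\varphi,c)$ with $|M|\le\epsilon W^k$, one can compute in polynomial time a set $T$ of fewer than $h^s$ items such that every codeword $x$ not exposed by $T$ has a decoy $z$ with*

$$\varphi(z)=\varphi(x)\quad\text{and}\quad cz\le cx .$$

*Proof.* Put

$$q=2(k+m),\qquad \eta=\frac{\gamma}{2C(q+1)},\qquad \theta=\frac{\gamma\eta}{3q^2},\qquad \epsilon=\theta^k,\qquad \ell=\lfloor\theta W\rfloor .$$

The *color* of an item is the pair consisting of its resource and its state. Let $T$ contain the $W^2$ cheapest items of each color, or all of them if there are fewer. Then $|T|\le mW^{k+2}<h^s$.

Let $x$ be an unexposed codeword, and put $x_0=x\cap T$. We consider only the colors that occur in $x\setminus T$. Each such color $a$ has $W^2$ items in $T$; let $p_a$ be the largest of their costs. Let $u^0$ count the items of $x\setminus T$ by color, so that $cx_0+pu^0\le cx$.

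Any nonnegative integer vector $u$ of color counts has a state $\varphi(u)$ and a resource vector $Gu$. If $|x_0|+\sum_a u_a\le W^2$, we can add $u_a$ items of each color $a$ from $T\setminus x_0$ to $x_0$, at an added cost of at most $pu$. Since $mCW\le W^2$, it suffices to find a count vector $u'$ with

$$\varphi(u')=\varphi(u^0),\qquad pu'\le pu^0,\qquad Gx_0+Gu'\in WZ. \tag{3}$$

*Step 1: concentrate on a few colors.* Consider the finite set of count vectors with the same state and resource vector as $u^0$. Let $u$ be a vertex of its convex hull that minimizes $pu$. We use an argument of Gomory;<sup>[14]</sup> see also EISENBRAND AND SHMONIN.<sup>[8]</sup>

Suppose distinct count vectors $v,v'\le u$ had the same state and resource vector. Then $u-v+v'$ and $u-v'+v$ would both belong to the set, and $u$ would be their midpoint. This is impossible, and therefore

$$\prod_a(u_a+1)\le|M|(W+1)^m\le(W+1)^{k+m}.$$

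Thus $u$ has $O(\log W)$ nonzero entries, and at most $q$ entries that are at least $\sqrt W$.

Let $H$ be the set of *heavy* colors, those with $u_a\ge\eta W$. For large $W$ we have $|H|\le q$. The other colors and $x_0$ together account for at most $q\eta W+O(\sqrt W\log W)$ items. If $N_i$ is the total count of the heavy colors with resource $i$, then for large $W$

$$0\le W-N_i\le(q+1)\eta W. \tag{4}$$

*Step 2: find the linear conditions.* A *move* is a difference $v'-v$, where $v,v'\in\{0,\dots,\ell\}^H$ and $\varphi(v)=\varphi(v')$. The negative of a move is a move. Adding a move to a count vector $w$ whose heavy entries are all at least $\ell$ preserves its state, because

$$\varphi(w-v+v')=\varphi(w-v)+\varphi(v')=\varphi(w-v)+\varphi(v)=\varphi(w). \tag{5}$$

Let $V\subset\mathbb R^H$ be the span of the moves. Since $(\ell+1)^k>|M|$, any $k$ heavy colors support a nonzero move. No $k$ unit vectors are therefore independent modulo $V$, and $V$ has codimension at most $k-1$.

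Define the linear map $J:\mathbb R^m\to\mathbb R^H$ by $(Jw)_a=w_iu_a$, where $i$ is the resource of $a$. The subspace

$$L=\{w: Jw\in V,\ p\,Jw=0\}$$

has codimension at most $k$. Take $y\in e+L$ as in Lemma 2(ii). In particular, $\gamma\le y_i\le C$ for all $i$.

*Step 3: round.* Write $J(y-e)=\sum_l\mu_lr_l$, with at most $q$ moves $r_l$ and with $\mu_l\ge0$. Round $\mu_l$ to an integer $n_l$, downward if $pr_l\ge0$ and upward otherwise. Put $u'=u+\sum_ln_lr_l$. Then

$$pu'\le pu+p\,J(y-e)=pu\le pu^0 .$$

To see that $u'$ is nonnegative and has the right state, add the moves one at a time. Schedule the $j$th copy of $r_l$ at time $j/n_l$, and break ties arbitrarily. At any stage at time $t\in[0,1]$, the number of copies of $r_l$ already added differs from $t\mu_l$ by at most 2. The count of a heavy color $a$ with resource $i$ is then at least

$$(1-t+ty_i)u_a-2q\ell\ \ge\ \gamma\eta W-2q\theta W\ \ge\ \ell .$$

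So (5) applies at every stage, and $\varphi(u')=\varphi(u^0)$.

Finally, coordinate $i$ of $Gx_0+Gu'$ differs from $W+(y_i-1)N_i$ by at most $q^2\ell$. By (4), it differs from $Wy_i$ by at most

$$C(q+1)\eta W+q^2\theta W\le\gamma W .$$

The choice of $y$ now gives (3). ∎

*Proof of Theorem 1(ii).* Take $Z$ from Lemma 2 and $\epsilon$ from Lemma 3. Let $I$ be a Boolean formula. Choose the least power $W$ of 16 such that $h$ is at least the length of $I$, $W^{-1/4}\le\delta/2$, and $W$ is large enough for Lemma 3. Encode truth assignments as polynomials with coefficients 0 and 1, and put

$$X_I=D\cup\{x(\xi):\xi\text{ encodes a satisfying assignment of } I\}. \tag{6}$$

Membership in $D$ is tested by counting. Membership in the second set is tested by interpolating $\xi$, encoding it again, and evaluating $I$. If $I$ is satisfiable, we have a Yes instance. Otherwise $X_I=D$, which is a No instance by Lemma 2(i). The gap problem is therefore NP-hard on this family.

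To compute a table, first compute it over $D$, by the usual recursion over the items with state $(\varphi(z),Gz)$. Only vectors $Gz\le(C+1)We$ matter, so this takes polynomial time. Next form the set $T$ of Lemma 3, list the codewords it exposes, and use those in $X_I$ to improve the table. By Lemma 3, no other codeword can improve an entry. This proves (a).

For (b), compare $X=D$ with $X=D\cup\{x(\xi)\}$, where $\xi$ is uniform among all $W^h$ polynomials. In the second case, let the adversary return the table for $D$ whenever it is correct. Fix the algorithm's random choices, and suppose it requests at most $R$ tables. By Lemmas 1 and 3, the two runs are identical for all but $Rh^s$ values of $\xi$. Correctness requires $Rh^s/W^h\ge1/3$, which gives $R\ge2^h$ for large $W$. ∎

Part (b) also gives the cost of nonlinear surrogates. Such a constraint may remove the gap, but any order-independent table that enforces it needs $\Omega(W^{\rho(Y)-1})$ states in the worst case. Linear surrogates already suffice at that order.

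## SOME PROPERTIES OF $\rho(Y)$ AND $\sigma(Y)$

TO APPLY Theorem 1 we need lower bounds on the rank. We use TVERBERG's<sup>[22]</sup> theorem: any $(r-1)k+1$ or more points in an affine space of dimension at most $k-1$, with repetitions allowed, can be divided into $r$ parts whose convex hulls have a common point.

**LEMMA 4.** *If a nonnegative matrix $\Lambda$ has $m$ columns and rank at most $k$, then $\lceil m/k\rceil\,\Lambda e_i\le\Lambda e$ for some $i$.*

Without the ceiling, this is in substance the bound of GLUSKIN AND LITVAK<sup>[12]</sup> on the asymmetry of polytopes with few vertices.

*Proof.* Put $r=\lceil m/k\rceil$, so that $m\ge(r-1)k+1$. We may assume that no column is zero. After scaling to have sum 1, the columns lie in an affine space of dimension at most $k-1$. Tverberg's theorem gives nonzero vectors $u^1,\dots,u^r\ge0$ with disjoint supports and $\Lambda u^1=\dots=\Lambda u^r$.

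Scale these vectors together so that their largest entry is 1, say $u^1_i=1$. Then

$$r\Lambda e_i\le r\Lambda u^1=\Lambda(u^1+\dots+u^r)\le\Lambda e. \qquad ∎$$

**THEOREM 2.** *Let $1\le\alpha<m$ and $\kappa=\lceil m/\lfloor\alpha\rfloor\rceil$. Whenever $P$ is feasible, one table with $O(W^{\kappa-1})$ states yields an $x\in X$ with $Gx\le\alpha We$. Conversely, for some $\epsilon>0$, tables with at most $\epsilon W^{\kappa-1}$ states cannot distinguish feasible programs from programs with no such $x$, in senses (a) and (b) of Theorem 1.*

*Proof.* Put $r=\lfloor\alpha\rfloor$. Divide the rows into $\kappa$ groups of size at most $r$, and sum each group. The table in the proof of Theorem 1(i) finds a solution of these surrogate constraints, and that solution has $Gx\le rWe$.

For the converse, let $Y=\{(r+1)e_1,\dots,(r+1)e_m\}$. We have $\kappa\ge2$ and $(\kappa-1)r<m$. By Lemma 4, no matrix of rank at most $\kappa-1$ resolves $Y$. Apply Theorem 1(ii) with $k=\kappa-1$ and $\delta<r+1-\alpha$. ∎

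For example, take $m=6$. Any factor below 2 needs order $W^5$ states, as many as an exact solution. A factor in $[2,3)$ needs order $W^2$, and a factor in $[3,6)$ needs order $W$. At the factor 6, one Lagrangian subproblem suffices.

For the sets $Y$ just used, $\rho=\sigma$. In general the two numbers can be far apart. Let $\Lambda$ be the slack matrix of the regular $m$-gon. It has rank 3, but $\Omega(\log m)$ nonnegative vectors are needed to generate a cone containing its rows.<sup>[10]</sup> For small $t>0$, put

$$Y_t=\{y\in[0,2]^m:\max_l(\Lambda(y-e))_l\ge t\}.$$

Clearly $\rho(Y_t)\le3$. Suppose that matrices with $j$ rows, each row of sum 1, resolve $Y_t$ along a sequence $t\to0$. Let $\Lambda'$ be a limit point of these matrices.

We claim that $\Lambda'w\le0$ implies $\Lambda w\le0$. Otherwise, after subtracting a small multiple of $e$ and scaling, we would have $\|w\|\le1$, every coordinate of $\Lambda'w$ negative, and some coordinate of $\Lambda w$ positive. For suitable small $t$, the point $e+w$ would then lie in $Y_t$ and satisfy the resolving system, which is impossible.

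By Farkas' lemma, the rows of $\Lambda$ lie in the cone generated by the rows of $\Lambda'$. Hence $\sigma(Y_t)=\Omega(\log m)$ for small $t$. Two state variables and an objective can thus replace arbitrarily many surrogate constraints.

## GENERALIZATIONS

WE NOW limit the number of constraints in a subproblem and allow its coefficients to be of any size. The *budget problem* is

$$B_k:\quad\text{Find } x\in X\text{ with } Ax\le d,\text{ or report that there is none},$$

where $A$ is any nonnegative integer $k\times n$ matrix and $d$ is a nonnegative integer vector. The rows of $A$ need not be related to those of $G$. This problem underlies the approximation of $k$ minimization criteria; see PAPADIMITRIOU AND YANNAKAKIS.<sup>[19]</sup>

For $\alpha\ge1$, an *$\alpha$-approximation* returns an $x\in X$ with $Ax\le\alpha d$ whenever $B_k$ is feasible. A *fully polynomial scheme* gives a $(1+\epsilon)$-approximation in time polynomial in the input length and $1/\epsilon$. We keep the items, codewords, and sets (6) of the first construction, and change only $Z$ and the lower bound on $W$.

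**LEMMA 3′.** *Let $\beta\ge1$ be rational. Suppose that for every nonnegative $k\times m$ matrix $\Lambda$, some $y\in Z$ satisfies $\Lambda y\le\beta\Lambda e$. Then the following hold for large $W$.*

*(i) From $A$ one can compute in polynomial time a list of at most $n^kh^s$ codewords such that every other codeword $x$ has a decoy $z$ with $Az\le\beta Ax$.*

*(ii) On the sets $X_I$, problem $B_k$ has a $(\beta+\epsilon)$-approximation running in time polynomial in the input length and $1/\epsilon$. If $\beta=1$, it can also be solved exactly in pseudopolynomial time.*

*Proof.* Let $\tau$ range over the at most $n^k$ vectors whose $l$th coordinate is an entry of row $l$ of $A$. Color each item $j$ whose column satisfies $A_j\le\tau$ by its resource and the $k$ numbers $\lceil W^2A_{lj}/\tau_l\rceil$, where $0/0=0$. Columns of the same color differ by at most $\tau/W^2$, coordinate by coordinate.

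Let $T_\tau$ be the union of the color classes with fewer than $W^2$ items. Then $|T_\tau|\le mW^2(W^2+1)^k<h^s$. Using Lemma 1, list every codeword exposed by some $T_\tau$.

Let $x$ be an unlisted codeword, and take $\tau_l=\max_{j\in x}A_{lj}$. Form $x'$ by deleting from $x$ the items of $T_\tau$ and, for each $l$, an item attaining $\tau_l$. Then $Ax'\le Ax-\tau$. The number $N_i$ of items of $x'$ with resource $i$ is $W-O(\sqrt W)$.

Let column $i$ of $\Lambda$ be the sum of the columns $A_j$ of these $N_i$ items, so that $\Lambda e=Ax'$. Choose $y\in Z$ with $\Lambda y\le\beta Ax'$. The $k+m$ equations

$$\sum_{j\in x'}\nu_jA_j=\Lambda y,\qquad \sum_{j\in x'}\nu_jG_j=(y_1N_1,\dots,y_mN_m)$$

have the nonnegative solution $\nu_j=y_i$, where $i$ is the resource of $j$. They therefore have a nonnegative solution with at most $k+m$ nonzero entries.

Using the latter solution, form $z$ by taking $\lfloor\nu_j\rfloor$ items of the color of $j$, for each $j$. The items can all be chosen distinct, since there are at most $mCW\le W^2$ of them. Then $\|Gz-Wy\|=O(\sqrt W)$, so $z$ is a decoy. Moreover,

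$$Az\le\Lambda y+\tau\le\beta(Ax-\tau)+\tau\le\beta Ax .$$

This proves (i).

For (ii), first test the listed codewords. If none solves $B_k$ over $X_I$ and the problem is feasible, then some decoy has $Az\le\beta d$. When $\beta=1$, a recursion with state $(Gz,Az)$ finds one in pseudopolynomial time.

In general, discard the items with $A_j\not\le\beta d$. In each row with $d_l>0$, round the entries down to multiples of $\epsilon d_l/n$. The recursion now needs at most $\beta n/\epsilon+1$ values for each row of $A$. It finds a decoy whose rounded totals are at most $\beta d$, and whose true totals are therefore at most $(\beta+\epsilon)d$. ∎

**THEOREM 1′.** *Let $k\ge1$.*

*(i) If $\sigma(Y)\le k$, then for some $\delta>0$ one problem $B_k$ decides every instance of $\mathrm{Gap}(Y,\delta)$.*

*(ii) If $\sigma(Y)>k$, then for every $\delta$ the problem $\mathrm{Gap}(Y,\delta)$ is NP-hard on a family for which $B_k$ has a pseudopolynomial algorithm and a fully polynomial scheme. Statement (b) of Theorem 1 also holds, with exact solutions of problems $B_k$ in place of tables.*

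*Proof.* For (i), perturb a resolving matrix with $k$ rows to a nonnegative rational one, clear denominators, and solve (2).

For (ii), choose $Z\supset Y$ within distance $\delta/2$ of $Y$. Since $\sigma(Y)>k$, Lemma 3′ applies with $\beta=1$ and supplies the algorithms. As before, (6) is a Yes instance when $I$ is satisfiable and a No instance otherwise.

For the oracle bound, let the adversary return the first feasible decoy whenever there is one. A hidden codeword can then change an answer only if it belongs to the list of Lemma 3′(i). The earlier counting argument applies with $n^kh^s$ in place of $h^s$. ∎

Table I compares the two models.

**TABLE I. COMPARISON OF THE TWO KINDS OF SUBPROBLEM**

| | Tables | Budget problems |
|---|---|---|
| Quantity limited | Number of states | Number of rows |
| Restriction | State independent of item order | Nonnegative coefficients |
| Needed to resolve $Y$ | $\Theta(W^{\rho(Y)-1})$ states | $\sigma(Y)$ rows |
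| An optimal method | Surrogate system of least rank | Surrogate system with fewest rows |

Neither restriction can simply be dropped. A recursion allowed to take our items one resource at a time could test $Gx\le We$ with a single counter, reset between resources. With signed coefficients, two rows express an equation, and one equation with large multipliers expresses $Gx=b$ for any given integer $b$.<sup>[3]</sup>

Our last result does not involve oracles. A *0-1 problem* $\Pi$ assigns to each input $I$ a family $X_I\subset\{0,1\}^n$. We require that $n$ be polynomially bounded and computable in polynomial time, and that membership be testable in polynomial time. Let $\alpha_k(\Pi)$ be the infimum of the $\alpha\ge1$ for which $B_k$ has a polynomial-time $\alpha$-approximation on $\Pi$.

**THEOREM 3.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $a_1,\dots,a_N\ge1$ be rational. There is a 0-1 problem $\Pi$ with $\alpha_k(\Pi)=a_k$ for all $k\le N$ if and only if*

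$$a_m\le\lceil m/k\rceil\,a_k\qquad\text{for all } k,m\le N. \tag{7}$$

*Proof.* Suppose $B_k$ has an $\alpha$-approximation, and consider an instance of $B_m$. Divide each row with $d_l>0$ by $d_l$. In a row with $d_l=0$, replace the positive entries by an integer greater than $\alpha m$ and the right side by 1. Neither change affects feasibility.

Now sum the rows in at most $k$ groups of size at most $\lceil m/k\rceil$, and clear denominators. An $\alpha$-approximation of this surrogate problem is an $\alpha\lceil m/k\rceil$-approximation of the original. Thus (7) is necessary.

Conversely, assume (7). For each $m\le N$, let $\Pi^m$ be the problem (6) with $m$ resources, $s=8N+12$, and

$$Z=\{a_me_1,\dots,a_me_m\}.$$

Let $k\le N$, and let $\Lambda$ be a nonnegative $k\times m$ matrix. Lemma 4 and (7) give an $i$ with $\Lambda(a_me_i)\le a_k\Lambda e$. By Lemma 3′, $\alpha_k(\Pi^m)\le a_k$.

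Next take $A=G$ and $d=We$. This instance of $B_m$ is feasible if $I$ is satisfiable. Otherwise every $x\in X_I$ has $\|Gx\|\ge(a_m-W^{-1/4})W$. An approximation with any constant factor below $a_m$ would decide satisfiability for all sufficiently long formulas. Hence $\alpha_m(\Pi^m)=a_m$.

Let the inputs of $\Pi$ be the pairs $(m,I)$ with $m\le N$, interpreted as in $\Pi^m$. Then $\alpha_k(\Pi)=\max_m\alpha_k(\Pi^m)=a_k$. ∎

**COROLLARY 3.1.** *For every $1\le k<m$ there is a 0-1 problem for which $B_k$ has a pseudopolynomial algorithm and a fully polynomial scheme, while $B_m$ is NP-hard to approximate within any constant factor less than $\lceil m/k\rceil$. In particular, one additional budget can raise the approximation threshold from 1 to 2.*

*Proof.* Use the preceding construction with $Z=\{\lceil m/k\rceil e_i:1\le i\le m\}$. By Lemma 4, Lemma 3′ applies with $\beta=1$. The hardness argument is unchanged, and grouping the rows shows that the threshold is exactly $\lceil m/k\rceil$ unless $\mathrm P=\mathrm{NP}$. ∎

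## SUMMARY AND CONCLUSIONS

THE TRADE between the size of a subproblem and the gap it leaves has an exact worst-case form when $m$ is fixed. For order-independent dynamic programs, it is governed by the rank of a surrogate system. For nonnegative budget problems, it is governed by the number of surrogate constraints. In each model one surrogate subproblem reaches the limit. Below that limit, no polynomial number of adaptively chosen subproblems resolves the gap.

The hard problems are built for this purpose, and their number of items is a large fixed power of $W$. The theorems do not say that the particular program from which $Y$ came is difficult. They say that a method which improves on surrogate constraints must use further structure of $X$, or a subproblem outside these two classes. We leave open whether the state bound persists with $O(W)$ items, and what it becomes for order-dependent states when the item order is prescribed.
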